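# Which Edges *Must* Carry Information Flow in Neural Circuits?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh, Dutta and Grover found a circuit in which M-information flow, after pruning, retains no causal path: every path it reports uses an edge that the message M does not counterfactually influence. They proposed a modified definition in the hope of repairing this. We show that the repair fails, and determine exactly what a repair requires of observational definitions that use one time instant, with or without pruning. We characterize all such definitions that retain a causal path in every system. Among those that ignore how the edges are wired, there is a least one. It assigns flow to an edge exactly when the edge is informative about M given some function of the transmissions that is itself independent of M. The resulting lower bound is severe. Suppose that M takes r values and that the transmissions at one instant have an atomless joint law. Then all edges omitted by such a wiring-blind definition take at most r − 1 joint values on the trials that are informative about M, however large the circuit. This bound is attained. On finite alphabets, evaluating the least definition is NP-complete.**

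## I. Introduction

An experimenter who records from a neural circuit often wants to know the route by which a stimulus reaches a response. Venkatesh, Dutta and Grover [2] formalized this question and defined *M-information flow*, an observational notion that always yields a path from the input to any output that depends on the message M. In [1], they compared such notions with counterfactual causal influence and found two kinds of disagreement.

First, an observational definition that guarantees paths must sometimes assign flow to an edge that M does not influence [1, Thm. 4]. Second, M-information flow can miss every causal path, so that pruning leaves only a wrong route [1, Counterexample 2]. They introduced a modified definition to address the second failure, and left open whether it always does so. Their later work with Mehta [3] studied the link to interventions empirically, noting the difficulty of obtaining guarantees.

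This paper settles how the second failure can be avoided by definitions that use a single time instant, optionally followed by pruning. This class contains all the observational definitions proposed in [1].

1. Modified M-information flow with pruning can lose every causal path, even with two nodes and one-bit transmissions (Section III).
2. A single-time definition always retains a causal path if and only if it meets an explicit condition at each node. Among definitions that ignore the wiring there is a least solution, which we call *keyed flow* (Section IV).
3. For a finite-valued message and atomless transmissions, we obtain a sharp bound on what these definitions can omit. On finite alphabets, unless P = NP, none that runs in polynomial time stays within a constant factor of the number of edges with keyed flow (Section V).

Keyed flow has a counterpart in statistics. If M is regarded as a parameter, the transmissions without keyed flow are those common to all maximal ancillary statistics. This common part is Basu's *laminal ancillary* [4], recently revisited by Evans and Frangakis [5]. The concept is Basu's; our contribution is to show that it governs causal paths. Our induction over a cut follows the pattern of the path theorem in [2], and our lower-bound construction generalizes the XOR ambiguity of [1]. Ay [6] also uses σ-algebras tied to a mechanism to study causal flow, with the different goal of obtaining a chain rule.

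## II. Background

Definitions 1–3 restate what we need from [1], [2].

### A. The Computational System Model

*Definition 1 (Computational system):* There are $N\ge2$ nodes, each with a copy $A_t$ at every time $t$ up to a finite horizon. There is an edge $(A_t,B_{t+1})$ for every ordered pair of nodes, including $A=B$. We write $\mathcal E_t$ for the edges leaving time $t$, and $\mathcal P(V)$ and $\mathcal Q(V)$ for the edges entering and leaving $V$. Each edge $E$ carries a random variable $X(E)$. For $t\ge1$,
$$X(\mathcal Q(V_t))=f_{V_t}\big(X(\mathcal P(V_t)),W(V_t)\big).$$

The *input nodes* $\mathcal V_{\rm ip}$ are the nodes at time 0 whose outgoing transmissions depend statistically on $M$. They compute functions of $(M,W(V_0))$, while the other nodes at time 0 compute functions of $W(V_0)$ alone. The message $M$ and the intrinsic variables $W(V)$ are mutually independent. □

*Remarks:* (i) Alphabets are standard Borel spaces and functions are Borel. Edges not mentioned in a construction carry zero. (ii) We call $Y_t=X(\mathcal E_t)$ the *snapshot* at time $t$, and the joint law of $(M,Y_t)$ the *snapshot law*. We drop $t$ when it is fixed. A *statistic* is a function of $Y$.

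### B. Existing Definitions of Information Flow

*Definition 2 (M-information flow and its modification):* An edge $E\in\mathcal E_t$ has *modified M-information flow* if
$$I\big(M;X(E)\mid h_1(X(E^{(1)})),\dots,h_k(X(E^{(k)}))\big)>0$$
for some other edges $E^{(1)},\dots,E^{(k)}\in\mathcal E_t$, $k\ge0$, and some functions $h_i$. It has *M-information flow* if this holds with every $h_i$ the identity. □

*Definition 3 (Counterfactual causal influence):* Composing the node functions gives $X(E)=g(M,W)$, where $W$ collects the intrinsic variables. The edge is *M-CCI'd* if $g(m,w)\ne g(m',w)$ for some $m,m',w$. □

### C. Single-Time Definitions

*Definition 4 (Single-time definition):* A *single-time definition* $\mathcal F$ assigns to every snapshot law, for every $N\ge 2$, a set of edges, which we call *flagged*. The same rule is applied at every time. We write $\mathcal F_D$ for the flagged edges entering a node $D$.

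The rule may use the endpoints of the edges. It is *wiring-blind* if its verdict on each transmission is unchanged when the transmissions are moved one-to-one to other edges, possibly in a larger graph whose remaining edges carry zero. □

Both notions in Definition 2 are wiring-blind. *Pruning* keeps exactly the edges that lie on a flagged path from $\mathcal V_{\rm ip}$ to a chosen output node.

### D. The Causal Path Property

Call a path *causal* if all its edges are M-CCI'd.

*Property 1 (Retention of a causal path):* In every system, if a node $V_{\rm op}$ at a time $t\ge1$ satisfies $I(M;X(\mathcal Q(V_{\rm op})))>0$, then some causal path from $\mathcal V_{\rm ip}$ to $V_{\rm op}$ has all its edges flagged.

Some causal path always exists [1, Thm. 3], so flagging every edge satisfies Property 1. The question is how much less suffices. Pruning neither creates nor destroys flagged input–output paths, so a definition satisfies Property 1 after pruning exactly when it does so before.

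## III. Modified M-Information Flow with Pruning

*Counterexample 1:* Let $M$ and $Z=W(B_0)$ be independent fair bits. Consider two nodes with the following transmissions.

| Time | $A\to A$ | $A\to B$ | $B\to A$ | $B\to B$ |
|---|---|---|---|---|
| 0 | $M$ | 0 | $Z$ | 0 |
| 1 | $M$ | $M\oplus Z$ | 0 | 0 |
| 2 | $M$ | 0 | $M\oplus Z$ | $M\oplus Z$ |
| 3 | 0 | $Z$ | 0 | $M\oplus Z$ |

Node $A_3$ obtains $Z$ as the XOR of its inputs, and $B_4$ outputs $M$ in the same way.

At each time $t\le2$, the transmissions other than $M$ are jointly independent of $M$. Conditioning on functions of individual edges amounts to conditioning on a function of $M$ and a function of these other transmissions, which preserves their independence. So only the edge $A\to A$ has modified M-information flow at these times. At time 3, both nonzero edges have it.

Pruning therefore leaves only $(A_0,A_1,A_2,A_3,B_4)$. Its last edge carries $Z$ and is not M-CCI'd. The only causal path, $(A_0,A_1,B_2,B_3,B_4)$, is lost. ■

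At time 1, the edge carrying $M\oplus Z$ becomes informative once $Z$ is known. However, $Z$ is available only as a *joint* function of two edges. This suggests the next definition.

## IV. Keyed Information Flow

*Definition 5 (Keyed flow):* A *key* is a statistic $\Phi$ that is independent of $M$. An edge $E$ has *keyed flow* if
$$I(M;X(E)\mid\Phi)>0\quad\text{for some key }\Phi.$$
A statistic $S$ is *laminal* if $(\Phi,S)$ is a key for every key $\Phi$. □

By the chain rule, $E$ lacks keyed flow exactly when $X(E)$ is laminal. A finite tuple of laminal statistics is laminal, since its entries can be adjoined to a key one at a time.

**Theorem 1:** A single-time definition $\mathcal F$ satisfies Property 1 if and only if, for every snapshot law, every receiving node $D$ and every statistic $\Phi$,
$$\big(\Phi,X(\mathcal F_D)\big)\text{ is a key}\ \Longrightarrow\ \big(\Phi,X(\mathcal P(D))\big)\text{ is a key}.\tag{1}$$

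**Theorem 2:** Every single-time definition that flags all edges with keyed flow satisfies Property 1. Conversely, let $\mathcal F$ be a single-time definition satisfying Property 1, and let $E$ have keyed flow. Then $\mathcal F$ flags $E$ if either

1. $E$ is the only non-constant edge entering its receiving node, or
2. $\mathcal F$ is wiring-blind.

In particular, keyed flow is the least wiring-blind single-time definition satisfying Property 1.

Both theorems also hold when all systems and laws are restricted to finite alphabets. The proofs are in Appendix A.

*Proof outline for Theorems 1 and 2:*

1. Any key can be made counterfactually independent of $M$ without changing the snapshot law.
2. If (1) fails, route that key and the inputs of $D$ separately to an output. The output depends on $M$, but every causal path to it enters $D$ on an unflagged edge.
3. If (1) holds, consider the nodes not reached by flagged causal paths. Their transmissions, together with *all* statistics that $M$ does not counterfactually influence, remain independent of $M$ at every time.
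4. When $D$ has one non-constant input, (1) says that this input is flagged or laminal. ■

*Remark:* For wiring-blind definitions with Property 1, this identifies the unavoidable false positives. They are the edges that have keyed flow but are independent of $M$. Each must be flagged, yet fails to be M-CCI'd in some system with the same snapshot law (Lemma 6).

## V. The Limitations of Single-Time Measures

We next ask how much a definition satisfying Property 1 can leave unflagged. Proofs for this section are in Appendix B.

### A. A Sharp Bound on the Omitted Edges

Suppose $M$ takes $r$ values, each with positive probability, where $2\le r<\infty$. Define
$$\ell_m(y)=\frac{\Pr(M=m\mid Y=y)}{\Pr(M=m)},\qquad L=\operatorname{span}\{\ell_m-1\}_m,$$
identifying functions that agree almost surely. Let $\Gamma$ be the event that some $\ell_m(Y)\ne1$. These are the trials on which the snapshot changes the observer's belief about $M$.

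A statistic $S$ *preserves* $L$ if $1_Af\in L$ for every $f\in L$ and every event $A$ determined by $S$. On finite alphabets, let $\mathcal F^\circ$ flag $E$ unless $X(E)$ preserves $L$. This rule can be evaluated by linear algebra.

A definition *ignores independent noise* if its verdicts on existing edges are unchanged by adding a node whose self-edge carries a finite-valued variable independent of $(M,Y)$. Both notions in Definition 2 do so.

**Theorem 3:** Let $M$ take $r$ values, and let $\mathcal F$ be a single-time definition satisfying Property 1. Let $C$ collect the transmissions entering nodes with no flagged input. If $\mathcal F$ is wiring-blind, $C$ may instead collect *all* unflagged transmissions. Assume that either

- (a) the law of $Y$ has no atoms, or
- (b) the alphabets are finite and $\mathcal F$ ignores independent noise.

Then, outside a null set, $C$ takes at most $r-1$ values on $\Gamma$.

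For every $r$, the bound is attained with $\Pr(\Gamma)=1$, by keyed flow in case (a) and by $\mathcal F^\circ$ in case (b). On finite alphabets, $\mathcal F^\circ$ is the least wiring-blind single-time definition that satisfies Property 1 and ignores independent noise.

One atomless transmission anywhere in the snapshot suffices for (a). When $\Pr(\Gamma)=1$, the theorem gives $H(C)\le\log_2(r-1)$, regardless of $N$. For a binary message, a wiring-blind definition must then flag every non-constant edge, including pure background noise.

### B. Analog Transmissions

**Theorem 4:** Suppose $Y$ depends on $M$.

- (a) Let $M$ be finite-valued and let the law of $X(E)$ have no atoms. Then $E$ has keyed flow. Suppose also that $E$ is the only non-constant edge entering its receiving node. Then, for every finite-valued statistic $Q$, some system with this snapshot law outputs $Q$ and has every causal input–output path passing through $E$.
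- (b) If $(M,Y)$ is a jointly Gaussian vector, every non-constant edge has keyed flow.

In (a), we may take $Q$ to be the optimal guess of $M$ from the whole snapshot. An edge that looks like noise can thus be the only causal route to an optimal decision.

Now suppose $M$ is finite-valued and every transmission in a system is constant or atomless. By data processing, every snapshot before an informative output depends on $M$. A wiring-blind definition satisfying Property 1 therefore retains, even after pruning, *every* input–output path made of non-constant edges.

### C. The Cost of Computation

Here a finite snapshot law is given as a table of outcomes and rational probabilities.

**Theorem 5:** Deciding whether an edge has keyed flow is NP-complete, even for binary $M$. Moreover, suppose $\mathrm P\ne\mathrm{NP}$, and let $\mathcal F$ be a polynomial-time single-time definition satisfying Property 1 on finite alphabets. For every $c\ge1$, there is a law with $c+1$ non-constant edges on which $\mathcal F$ flags all of them, although only one has keyed flow.

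## VI. Two Examples

*Example 1 (Keyed flow can omit edges that M-information flow flags):* Let $M$ be a fair bit, let $Z\sim\mathrm{Ber}(1/3)$ be independent of it, and let $Y=(Z,M\oplus Z)$. The differences $\Pr(y\mid M=1)-\Pr(y\mid M=0)$ are $\pm2/3$ on the two outcomes with $Z=0$, and $\pm1/3$ on the two with $Z=1$.

An event is independent of $M$ exactly when its differences sum to zero, so every key is a function of $Z$. The edge carrying $Z$ therefore has no keyed flow, although $I(M;Z\mid M\oplus Z)>0$. Together with Counterexample 1, this shows that keyed flow is incomparable with both notions in Definition 2. ■

*Example 2 (The bound $r-1$ is attained):* Let $M$ be uniform on $\{0,\dots,r-1\}$, and let $J$ be independent and uniform on $\{1,\dots,r-1\}$. Send $J$ and $1\{M=J\}$ to different nodes. For case (a) of Theorem 3, send an independent uniform variable on $[0,1]$ to a third node.

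Every outcome rules out some message, so $\Pr(\Gamma)=1$. The functions $\ell_m-\ell_0$, $m\ge1$, span $L$, and $\ell_m-\ell_0$ vanishes outside $\{J=m\}$. Hence $J$ preserves $L$, and it is laminal by Lemma 7. Its edge is left unflagged by keyed flow and by $\mathcal F^\circ$, and it takes $r-1$ values. ■

## VII. Discussion and Conclusion

A single-time observational definition can guarantee a causal path, and keyed flow with pruning does so while leaving no orphans, that is, no non-input nodes with outgoing flow but no incoming flow. No wiring-blind definition with this guarantee flags less. Yet the optimum is hard to compute on discrete data, and in the analog settings above it flags every active edge.

These lower bounds use the requirement that Property 1 hold in every system of the model. Assumptions on the node computations may permit smaller definitions. We also have not characterized definitions that use the whole time course in ways other than pruning. The remark after the proof of Theorem 1 gives a partial extension: on stored snapshots, condition (1) remains necessary for definitions that see the entire past and any fixed number of future steps.

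## Appendix A: Proofs from Section IV

### A. Proof of Theorem 1

We first construct the system behind the lower bound.

**Lemma 6:** Fix a snapshot law in which $Y$ depends on $M$, a node $D$, a set $\mathcal R\subseteq\mathcal P(D)$, and a statistic $\Phi$ such that $K=(\Phi,X(\mathcal R))$ is a key. There is a system on the same $N$ nodes in which:

1. the snapshot at time 1 has the given law;
2. no edge of $\mathcal R$ at time 1 is M-CCI'd;
3. $D_4$ outputs $(\Phi,X(\mathcal P(D)))$, evaluated on that snapshot;
4. every causal path from the input to $D_4$ uses an edge of $\mathcal P(D_2)\setminus\mathcal R$.

If the law has finite alphabets, the system can be chosen with finite alphabets.

*Proof:* Write $K=\kappa(Y)$. By sampling from the conditional law of $Y$ given $(M,K)$, we obtain a Borel function $G$ such that $(M,K,G(M,K,U))$ has the law of $(M,K,Y)$. Here $U$ is an independent uniform variable. On finite alphabets, $U$ can instead be a finite table containing one independent draw for each $(m,k)$.

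Give a node $A_0$ the intrinsic variable $(Y',U)$, where $Y'$ has the law of $Y$ and $M,Y',U$ are independent. Set $K'=\kappa(Y')$ and
$$\hat Y=\begin{cases}G(M,K',U)&\text{if }\kappa(G(M,K',U))=K',\\ Y'&\text{otherwise.}\end{cases}$$
Since $K$ is a key, $(M,K')$ has the law of $(M,K)$. Hence the second case has probability zero, and $(M,\hat Y)$ has the given snapshot law. Moreover, for *every* value of $(M,Y',U)$,
$$\kappa(\hat Y)=\kappa(Y').\tag{2}$$

Choose a node $D'\ne D$, and run the system as follows.

- At time 0, $A_0$ sends each node the coordinates of $\hat Y$ belonging to that node's outgoing edges.
- At time 1, each node transmits those coordinates, so $Y_1=\hat Y$.
- At time 2, each node forwards everything it received to $D'_3$. Node $D_2$ also forwards its inputs to $D_3$.
- At time 3, $D'_3$ sends $\kappa(\hat Y)$ to $D_4$, and $D_3$ relays its input to $D_4$.

Since $\hat Y$ depends on $M$, $A_0$ is an input node. Item 1 holds, and $D_4$ can produce the output in item 3. By (2), neither the edges of $\mathcal R$ nor $(D'_3,D_4)$ are M-CCI'd. A causal path must therefore enter $D_4$ from $D_3$, enter $D_3$ from $D_2$, and enter $D_2$ outside $\mathcal R$. ∎

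*Proof of necessity in Theorem 1:* Suppose (1) fails for some law, $D$ and $\Phi$. Then $Y$ depends on $M$, and Lemma 6 applies with $\mathcal R=\mathcal F_D$. The output depends on $M$, but every causal path to it uses an unflagged edge. So Property 1 fails.

*Proof of sufficiency:* Assume (1) and fix a system. Write
$$Y_t=g_t(M,W_{\le t}),\qquad Y_{t+1}=f(Y_t,W_{t+1}),$$
where $W_t$ collects the intrinsic variables at time $t$.

Call a Borel set $B$ of snapshot values *ancillary* if $\{Y_t\in B\}$ is independent of $M$. Call a σ-algebra ancillary if all its sets are. The ancillary sets form a λ-system, so it suffices to check this on a generating π-system.

Let $\mathcal I_t$ consist of the Borel sets $B$ such that $1_B(g_t(m,w))$ is constant in $m$ for every $w$. This is a σ-algebra. It is ancillary, because each such indicator is a function of $W_{\le t}$ alone. The coordinate of every edge that is not M-CCI'd is $\mathcal I_t$-measurable.

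Call a node *reached* if it is an input node or the end of a flagged causal path from one. Let $\mathcal U_t$ be the unreached nodes at time $t$, and define
$$\mathcal A_t=\mathcal I_t\vee\sigma(\text{coordinates leaving }\mathcal U_t),$$
$$\mathcal B_t=\mathcal A_t\vee\sigma(\text{coordinates entering }\mathcal U_{t+1}).$$
We show by induction that both are ancillary.

*Base case.* The nodes of $\mathcal U_0$ do not use $M$, so $\mathcal A_0=\mathcal I_0$.

*From $\mathcal A_t$ to $\mathcal B_t$.* Let $D\in\mathcal U_{t+1}$. Each flagged edge entering $D$ either leaves an unreached node or is not M-CCI'd, since otherwise $D$ would be reached. Thus $X(\mathcal F_D)$ is $\mathcal A_t$-measurable.

Let $\mathcal K\supseteq\mathcal A_t$ be an ancillary σ-algebra. For $B\in\mathcal K$, the pair $(1_B,X(\mathcal F_D))$ is a key. By (1), so is $(1_B,X(\mathcal P(D)))$. Hence all sets of the form $B\cap\{X(\mathcal P(D))\in A\}$ are ancillary. These form a π-system, so adjoining the inputs of $D$ to $\mathcal K$ preserves ancillarity. Doing this successively for each $D\in\mathcal U_{t+1}$ shows that $\mathcal B_t$ is ancillary.

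*From $\mathcal B_t$ to $\mathcal A_{t+1}$.* Take $H=B\cap A$, where $B\in\mathcal I_{t+1}$ and $A$ is determined by the coordinates leaving $\mathcal U_{t+1}$. For a value $w'$ of $W_{t+1}$, put $H_{w'}=\{y:f(y,w')\in H\}$, and define $B_{w'}$ and $A_{w'}$ likewise. Then
$$1_{B_{w'}}(g_t(m,w))=1_B\big(g_{t+1}(m,(w,w'))\big)$$
is constant in $m$, so $B_{w'}\in\mathcal I_t$. The set $A_{w'}$ is determined by the coordinates entering $\mathcal U_{t+1}$. Therefore $H_{w'}\in\mathcal B_t$.

Since $W_{t+1}$ is independent of $(M,Y_t)$, every Borel set $S$ of messages satisfies
$$\begin{aligned}\Pr(M\in S,\,Y_{t+1}\in H)&=\int\Pr(M\in S,\,Y_t\in H_{w'})\,dP_{W_{t+1}}(w')\\&=\Pr(M\in S)\Pr(Y_{t+1}\in H).\end{aligned}$$
The sets $H$ form a π-system generating $\mathcal A_{t+1}$, which completes the induction.

The outgoing transmissions of an unreached node at time $t$ are $\mathcal A_t$-measurable, and hence independent of $M$. So every node whose output depends on $M$ is reached. ∎

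*Remark (Finite look-ahead):* Let a definition decide on the edges at time $t$ from the joint law of $M$ and all transmissions up to time $t+d$, with $d$ fixed. In Lemma 6, insert $d$ steps after time 1, during which every node stores its inputs on its self-edge. The observed law through time $1+d$ is then determined by the snapshot law, whatever $D$, $\mathcal R$ and $\Phi$ are. Causal paths still trace back along self-edges to $D_2$. Hence Property 1 forces the time-1 verdicts on this observed law to satisfy (1).

### B. Proof of Theorem 2

If all edges with keyed flow are flagged, the unflagged inputs of $D$ are laminal. Adjoining them to the key $(\Phi,X(\mathcal F_D))$ gives a key, so (1) holds.

Conversely, suppose $\mathcal F$ satisfies Property 1 and leaves $E$ unflagged. If $E$ is the only non-constant input of $D$, then $X(\mathcal F_D)$ is constant, and (1) says that $X(E)$ is laminal. If $\mathcal F$ is wiring-blind, move the $N^2$ transmissions to the self-edges of $N^2$ nodes and apply the same argument. This move changes neither the verdicts of $\mathcal F$ nor keyed flow. ∎

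## Appendix B: Proofs from Section V

We use the following form of Lyapunov's convexity theorem, a classical source of ancillary events.

*Partition theorem [7]:* Let $P$ be an atomless probability measure, let $f_1,\dots,f_k$ be integrable, and let $\varphi_1,\dots,\varphi_n\ge0$ be measurable functions summing to 1. There is a measurable partition $B_1,\dots,B_n$ with $\int_{B_j}f_i\,dP=\int\varphi_jf_i\,dP$ for all $i,j$.

### A. Proof of Theorem 3

The orthogonal perturbation in the next lemma is familiar from work on perfect privacy [8].

**Lemma 7:** Let $M$ be finite-valued. A statistic $S$ that preserves $L$ is laminal. Conversely, $S$ preserves $L$ if either

- (a) the law of $Y$ is atomless and $S$ is laminal, or
- (b) $Y$ is finite-valued and $S$ is laminal in $(Y,U)$ for every finite-valued $U$ independent of $(M,Y)$.

*Proof:* Let $P$ be the law of $Y$. Since $\Pr(Y\in B\mid M=m)=\int_B\ell_m\,dP$, a set $B$ is ancillary exactly when $\int_Bf\,dP=0$ for all $f\in L$.

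Suppose $S$ preserves $L$. If $B$ is ancillary and $A$ is determined by $S$, then $\int_{A\cap B}f\,dP=\int_B1_Af\,dP=0$ for all $f\in L$. By the π-system argument, $S$ is laminal.

Now suppose $S$ does not preserve $L$. Choose an event $A$ determined by $S$ and a message $m_0$ such that $g=1_A(\ell_{m_0}-1)\notin L$. Let $v\ne0$ be the component of $g$ orthogonal to $L$ in $L^2(P)$. It is bounded, because every $\ell_m$ is. For small $\varepsilon>0$, the function $\varphi=\tfrac12+\varepsilon v$ takes values in $[0,1]$, and
$$\int\varphi f\,dP=0\quad(f\in L),\qquad \int\varphi g\,dP=\tfrac12\int g\,dP+\varepsilon\|v\|^2.\tag{3}$$
Choose $\varepsilon$ so that the last expression is nonzero.

We claim that there is an event $H$ satisfying, for all $m$,
$$\Pr(H\mid M=m)=\int\varphi\ell_m\,dP,\qquad \Pr(H\cap A\mid M=m)=\int_A\varphi\ell_m\,dP.$$
In case (a), apply the partition theorem to the functions $\ell_m$ and $1_A\ell_m$, with weights $\varphi$ and $1-\varphi$. In case (b), take $H=\{V\le\varphi(Y)\}$ for an independent uniform $V$ on $[0,1]$. This event is determined by $(Y,U)$, where $U$ records the comparisons of $V$ with the finitely many values of $\varphi$.

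By (3), $H$ is independent of $M$ and $H\cap A$ is not. This contradicts the assumed laminality. ∎

*Proof of Theorem 3:* By (1), the input vector of a node whose flagged inputs are all constant is laminal. If $\mathcal F$ is wiring-blind, every unflagged transmission is laminal by Theorem 2. So $C$ is laminal. In case (b), the same reasoning applies after adding any independent finite-valued $U$, because the old verdicts are unchanged and the new edges into old nodes are constant. By Lemma 7, $C$ preserves $L$ in both cases.

Suppose $C$ is not concentrated on $r-1$ values on $\Gamma$. Then there are disjoint events $A_1,\dots,A_r$, determined by $C$, with $\Pr(A_i\cap\Gamma)>0$. For each $i$, some function $1_{A_i}(\ell_{m_i}-1)$ is a nonzero element of $L$. These $r$ functions have disjoint supports, so they are linearly independent. But $\sum_m\Pr(M=m)(\ell_m-1)=0$ gives $\dim L\le r-1$, a contradiction.

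By Lemma 7, $\mathcal F^\circ$ flags all edges with keyed flow, so it satisfies Property 1. It is wiring-blind, and it ignores independent noise because such noise leaves the functions $\ell_m$ unchanged. The first paragraph shows that any definition with these three properties can omit only transmissions that preserve $L$. Hence $\mathcal F^\circ$ is the least one. Example 2 proves sharpness. ∎

### B. Proof of Theorem 4

*(a)* Label the values of $Q$ by $\mathbb Z_n$. Apply the partition theorem to the law of $X(E)$, with all weights equal to $1/n$ and with the functions
$$x\mapsto\Pr(M=m,\,Q=q\mid X(E)=x).$$
The index $U\in\mathbb Z_n$ of the part containing $X(E)$ is uniform and independent of $(M,Q)$. So the one-time pad $\Phi=Q+U\pmod n$ is a key, and $Q=\Phi-U$ is a function of $(\Phi,X(E))$.

Choosing a binary $Q$ that depends on $M$ shows that $E$ has keyed flow. For the second claim, let $D$ be the receiving node of $E$. Apply Lemma 6 with $\mathcal R=\mathcal P(D)\setminus\{E\}$, and let $D_4$ compute $Q$.

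*(b)* If $X(E)$ depends on $M$, use a constant key. Otherwise, let $G$ be a non-constant coordinate of $X(E)$, centered, and put $R=Y-\mathbb E[Y\mid G]$. The variable $G$ is uncorrelated with $(M,R)$, and hence independent of it. Also $\operatorname{Cov}(M,R)=\operatorname{Cov}(M,Y)\ne0$, so some binary function $Q$ of $R$ depends on $M$. Then $\Phi=Q\oplus1\{G>0\}$ is a key, and $(\Phi,X(E))$ determines $Q$. ∎

### C. Proof of Theorem 5

An edge $E$ has keyed flow exactly when there are a set $B$ of outcomes and a value $x$ such that $B$ is ancillary and $B\cap\{X(E)=x\}$ is not. This certificate can be checked in polynomial time, so the problem is in NP.

For hardness, take an instance of Subset Sum, which is NP-complete [9]: given positive integers $a_1,\dots,a_k$ and $s$, decide whether some of the $a_j$ sum to $s$. On $\Omega=\{+,-,0,1,\dots,k\}$, define
$$v(+)=s,\qquad v(-)=-s,\qquad v(0)=-\sum_ja_j,\qquad v(j)=a_j\ \ (j\ge1).$$
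Let $\lambda=1/(1+\max|v|)$, let $M$ be a fair bit, and let $\xi\in\Omega$ satisfy
$$\Pr(\xi=\omega\mid M=m)=\frac{1+m\lambda v(\omega)}{k+3}.$$
These are probability distributions, since $v$ sums to zero. Use $c+1$ nodes. One self-edge carries $\xi$, and the other $c$ each carry $J=1\{\xi\in\{+,-\}\}$. The edge carrying $\xi$ depends on $M$, so it has keyed flow.

A set $B\subseteq\Omega$ is ancillary exactly when $\sum_{\omega\in B}v(\omega)=0$. Hence the $J$-edges have keyed flow exactly when some zero-sum set contains just one of $+$ and $-$. Taking the complement if necessary, we may assume that such a set omits $0$. It cannot then contain $+$, since its sum would be positive. So it consists of $-$ and indices whose $a_j$ sum to $s$. Conversely, any solution of the instance gives such a set. Thus the $J$-edges have keyed flow exactly on yes-instances, which proves NP-completeness.

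By Theorem 2, $\mathcal F$ flags all $c+1$ self-edges on every yes-instance. If it omitted one on every no-instance, it would decide Subset Sum in polynomial time. So, if $\mathrm P\ne\mathrm{NP}$, it flags all of them on some no-instance, where only the edge carrying $\xi$ has keyed flow. ∎
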